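\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}

\title{\bf Unbiased group and variable selection:\\
Existence and minimax price in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selection method is unbiased if all uninformative variables have the same
chance of being selected, and likewise all uninformative groups. In boosting,
this balance has been pursued under the assumption that no covariate is
informative. We show that it can be kept exactly, conditionally on the design,
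when up to $s$ of $p>n$ covariates are informative, and we determine its price.
For correlated Gaussian designs, the squared signal strength
$n\beta_j^2/\sigma^2$ that is necessary and sufficient for an unbiased method to
find the informative variables is of order
\[
\log p+\frac{s\log(ep/s)}{\log\{n/(s\log(ep/s))\}},
\]
compared with $\log p$ for unrestricted methods. The lower bound covers every
method, including sparse-group boosting with any degrees of freedom. The upper
bound is attained by a randomized rule that allows groups of any sizes and does
not use the noise level. It also yields exactly uniform finite-sample $p$-values
in sparse regression with $p>n$. For polynomially bounded signals and at the cost
of one more logarithm, false selections can even be made exactly independent.
\end{abstract}

\section{Introduction}

A selected variable is usually read as evidence of an effect. This reading is
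unsafe if the method prefers some variables for other reasons, such as their
number of categories, the size of their group or their correlation with other
covariates. Removing such preferences is the aim of unbiased selection, which has
been studied for trees (Loh and Shih 1997; Hothorn et al.\ 2006) and for boosting
(Hofner et al.\ 2011). Obster and Heumann (2022) raised the problem for groups and
individual variables at the same time. These works calibrate the method under the
global null hypothesis that the outcome is unrelated to all covariates. In
applications, however, some covariates matter, and they pull correlated noise
variables into the model (Strobl et al.\ 2008). One would like the noise variables
to be treated equally in this situation too.

This article determines when that is possible in sparse regression with more
variables than observations. Exactly unbiased and consistent rules exist, but
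they need a stronger signal than other rules. We find the required strength up
to a constant factor. If $p$ is polynomial in $n$ and $s\le n^{1-\gamma}$ for a
fixed $\gamma>0$, unbiasedness raises the threshold for $n\beta_j^2/\sigma^2$ from
$\log p$ to $s+\log p$. Section~2 collects the tools and Section~3 contains the
main results. All proofs are in the Appendix.

\subsection{Notation and general setup}

We observe
\[
y=X\beta+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),
\]
where $X\in\R^{n\times p}$ has columns $x_1,\dots,x_p$. The vector $\beta$ is
$s$-sparse, meaning that it has at most $s$ non-zero entries, with $s\ge1$. The
\emph{candidates} are the $p$ individual variables and $G\le p$ groups, all viewed
as non-empty sets $A\subseteq\{1,\dots,p\}$. Groups may have any sizes and may
overlap. We call $A$ a \emph{noise candidate} if $\beta_A=0$, and
\emph{informative} otherwise.

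A \emph{selection rule} is a possibly randomized map from $y$ to a set of
candidates. It may depend on $X$ and $s$ in any way. We write
$\pi_A(\beta,\sigma)$ for the probability that $A$ is selected, always with $X$
held fixed. A rule is \emph{unbiased} at $(\beta,\sigma)$ if all noise variables
have the same selection probability and all noise groups have the same selection
probability.

The results are expressed through
\[
\Delta=s\log(ep/s),\qquad D=\frac{\Delta}{\log(n/\Delta)}.
\]
The lower bound holds for almost every design. The upper bounds hold for most
designs drawn as follows.

\medskip\noindent
\textbf{Condition (G).} The rows of $X$ are independent $\mathcal N(0,\Sigma)$
vectors, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Moreover,
$p\ge n+2$ and $n\ge C_*\Delta$ for a sufficiently large constant
$C_*=C_*(\kappa)$.
\medskip

The constants $c,C>0$ depend only on $\kappa$ and may change from line to line.
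The symbol $\asymp$ means equality up to such constants. Under (G) we have
$\Delta\ge\log(ep)$ and $\max(s,\Delta^2/n)\le D\le\Delta$. We write $\norm\cdot$
for the Euclidean norm, $P_T$ for the projection onto the span of the columns in
$T$, and $P_T^\perp=I-P_T$.

\subsection{Balancing base-learners in boosting}

In sparse-group boosting, every candidate is a ridge base-learner, and the one
with the smallest residual sum of squares is updated. Hofner et al.\ (2011)
equalize the expected residual sums of squares under the global null through the
degrees of freedom. Obster and Heumann (2022) show that this does not equalize
selection probabilities. They also explain that, for unequal group sizes, balance
between groups conflicts with balance between variables. Obster and Heumann (2024)
tune the degrees of freedom by simulation, again under the global null.

Balance in the presence of signal appears in this literature as an assumption. The
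error bound of stability selection (Meinshausen and B\"uhlmann 2010), which Hofner
et al.\ (2015) apply to boosting, supposes that the selection indicators of the
noise variables are exchangeable. Read conditionally on the design, this implies
unbiased variable selection in our sense.

\subsection{Exact inference in regression}

If $p\le n/2$ and the design is well conditioned, $t$-tests select variables
without bias and find all coefficients with $n\beta_j^2\ge C\sigma^2\log p$. Exact
fixed-design methods such as knockoffs (Barber and Cand\`es 2015) and cyclic
permutation tests (Lei and Bickel 2021) also need $p\le n$. For $p>n$, debiased
estimators give asymptotic levels (Zhang and Zhang 2014; Javanmard and Montanari
2014). Conditional randomization (Cand\`es et al.\ 2018) is exact on average over
the design, but not given the design. Guo and Toulis (2023) give finite-sample
tests of the global null.

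The closest precursor of our lower bound is due to Ben-Haim and Eldar (2009). They
use first derivatives at vectors of non-maximal support to rule out unbiased
\emph{estimators} in underdetermined sparse models. We use all derivatives up to
an order proportional to $D$. The link between similar tests and polynomials that
vanish on the null hypothesis goes back to Wijsman (1958) and Linnik (1968).
McCormack (2025) relates the degree of such polynomials to the sample size that
unbiased multinomial tests need. These works do not give the power that can be
achieved in high-dimensional regression.

\section{Selection probabilities and preliminary results}

The first two lemmas give the lower bound. The first is the classical Hermite
expansion. It shows that a difference of selection probabilities is close to its
Taylor polynomial of degree $d$ on a ball with radius of order $\sqrt d$, whatever
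the dimension.

\begin{lemma}[Expansion of selection probabilities]\label{lem:taylor}
Let $\psi:\R^n\to[-1,1]$ be measurable and $F(\mu)=\E\psi(\mu+\epsilon)$. Then $F$
is real analytic and $F=\sum_{k\ge0}F_k$, where $F_k$ is a homogeneous polynomial
of degree $k$. If $d\ge1$ is an integer and $\norm\mu^2\le d/11$, then
$|\sum_{k>d}F_k(\mu)|<2^{-d}$.
\end{lemma}

For an unbiased rule, such a difference vanishes on many subspaces. The second
lemma shows that no polynomial of low degree can do so.

\begin{lemma}[Polynomials vanishing on sparse combinations]\label{lem:degree}
Consider $q$ vectors in $\R^n$. Let $\mathcal C$ be the set of all linear
combinations of at most $s$ of them.
\begin{enumerate}
\item[(a)] If the vectors span $\R^n$, no non-zero homogeneous polynomial of degree
at most $s$ vanishes on $\mathcal C$.
\item[(b)] If $n\ge5\Delta$ and $q\ge\max(n,p/2)$, then for almost every choice of
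the vectors the same holds up to degree $d_0=\max(s,\lceil D/32\rceil)$.
\end{enumerate}
\end{lemma}

The other three lemmas give the upper bound. Unbiasedness imposes infinitely many
linear constraints on a rule. We reduce them to finitely many by blurring the
data. Let $y\in\R^N\setminus\{0\}$ and let $K$ be an even integer. Independently
draw $g\sim\mathcal N(0,I_N)$ and a real $\xi$ with density proportional to
$\xi^Ke^{-\xi^2/2}$. The \emph{blurred outcome of degree $K$} is
\begin{equation}\label{eq:blur}
w=g+(\xi-\ip g\theta)\theta,\qquad\theta=y/\norm y.
\end{equation}

\begin{lemma}[Blurring makes the model finite-dimensional]\label{lem:blur}
Let $V\subseteq\R^N$ be a subspace of dimension at most $k$. There is a subspace
$\mathcal U_V\subset L^1(\R^N)$ of dimension at most $\binom{K+k}{k}$ that contains
the density of $w$ whenever $y=\mu+\sigma\epsilon$, where $\mu\in V$, $\sigma>0$
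and $\epsilon$ has a spherically symmetric density.
\end{lemma}

Every finite-dimensional subspace $\mathcal U\subset L^1$ has an \emph{Auerbach
basis} $u_1,\dots,u_M$. This means that $\norm{u_i}_1=1$ and that every
$u=\sum_ic_iu_i$ satisfies $|c_i|\le\norm u_1$ (Lindenstrauss and Tzafriri 1977).
With such a basis, constraints that nearly hold can be made to hold exactly.

\begin{lemma}[Exact correction]\label{lem:correct}
For every bounded measurable $\psi$ there is a measurable $h$ such that
\[
\sup|h|\le\sum_{i=1}^M\Big|\int\psi u_i\Big|
\qquad\text{and}\qquad
\int(\psi-h)u=0\quad\text{for all }u\in\mathcal U.
\]
\end{lemma}

In our application $M$ is exponential in $\Delta$. A plain threshold rule would
therefore need a squared threshold of order $\Delta$ for this bound to be small.
To reach $D$, we first remove the components of low degree from the threshold
function.

\begin{lemma}[A threshold function without low degrees]\label{lem:threshold}
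Let $U\sim\mathcal N(0,\Gamma)$ have at most $p$ coordinates, each with variance at
most $\kappa$. For an integer $d\ge1$ and $0<\eta<1$, put
\[
t^2=4\kappa\{d\log3+\log(\sqrt{2p}/\eta)\}.
\]
There is a measurable $f$ with $|f(u)-\one\{\norm u_\infty\ge t\}|\le\eta$ for all
$u$ such that
\[
|\E f(U)f(U')|\le4|\rho|^d
\]
whenever $U,U'\sim\mathcal N(0,\Gamma)$ are jointly Gaussian with cross-covariance
$\rho\Gamma$.
\end{lemma}

\section{Unbiased sparse-group selection}

\subsection{What an unbiased rule cannot detect}

\begin{theorem}[Blind region of unbiased rules]\label{th:lower}
Let $n\ge5\Delta$ and $d_0=\max(s,\lceil D/32\rceil)$. The following holds for
Lebesgue-almost every $X$. Let $A,A'$ be candidates with at least $\max(n,p/2)$
columns outside $A\cup A'$, and fix $\sigma>0$. Suppose that a rule satisfies
$\pi_A(\beta,\sigma)=\pi_{A'}(\beta,\sigma)$ for all $s$-sparse $\beta$ with
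$\beta_{A\cup A'}=0$. Then, for every $\beta\in\R^p$,
\[
\norm{X\beta}^2\le\frac{\sigma^2d_0}{11}
\quad\Longrightarrow\quad
|\pi_A(\beta,\sigma)-\pi_{A'}(\beta,\sigma)|<2^{-d_0}.
\]
With $s$ in place of $d_0$, the conclusion holds for every $X$ whose columns
outside $A\cup A'$ span $\R^n$.
\end{theorem}

Suppose, for example, that $x_1$ is the only informative variable and that
$\norm{x_1\beta_1}^2=\sigma^2s/11$. For $s\gg\log p$ and a design as in (G), the
first step of component-wise boosting finds $x_1$ with probability close to one. A
rule that is unbiased for all $s$-sparse vectors selects $x_1$ no more often than
any given noise variable, up to $2^{-s}$.

Theorem~\ref{th:lower} makes no assumption on how the rule is computed. Hence no
choice of degrees of freedom, mixing parameter, learning rate, stopping rule or
resampling scheme makes sparse-group boosting unbiased while keeping its ability
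to detect such a variable. The same is true of the sparse group lasso.

\subsection{Definition and properties of an unbiased rule}\label{sec:rule}

Assume (G). Fix a candidate $A$ and a target probability
$\alpha_A\in[p^{-2},1/2]$. Put
\[
m=\lfloor n/2\rfloor,\quad K=2m,\quad d=\lceil100D\rceil,\quad
\eta=\frac1{8p^2},\quad\zeta=e^{-9\Delta},\quad L^2=44\kappa\Delta.
\]
Let $\bar X$ and $\bar y$ consist of the last $m$ rows of $X$ and $y$, and let
$\bar Z=\bar X\Sigma^{-1}$. The columns of $\bar Z$ are the score directions of
the debiased lasso with known covariance.

Let $\mathcal U$ be the sum of the spaces $\mathcal U_V$ from
Lemma~\ref{lem:blur}, where $V$ runs through the spans of $\min(2s,p-|A|)$ columns
of $\bar X$ outside $A$. Let $u_1,\dots,u_M$ be an Auerbach basis of $\mathcal U$,
chosen as a function of $\bar X_{A^c}$ only. Take $f$ and $t$ from
Lemma~\ref{lem:threshold} with $\Gamma=(\Sigma^{-1})_{AA}$. For
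$w\in\R^m\setminus\{0\}$ define
\[
r(w)=\frac w{\norm w},\qquad U(w)=\bar Z_A^Tr(w),\qquad
W(w)=\sum_{i=1}^M\int|\ip{r(w)}{r(w')}|^d\,|u_i(w')|\,dw'.
\]
Here $U(w)$ measures the evidence for $A$, and $W(w)$ measures how closely $w$ is
aligned with directions in which null distributions concentrate. Write
$\norm u_{(s)}=\max_{|T|\le s}\norm{u_T}$ and set
\begin{equation}\label{eq:psi}
\psi(w)=
\begin{cases}
1,&\text{if }\norm{U(w)}_{(s)}\ge L,\\
f(U(w))\,\one\{W(w)\le\zeta^2\},&\text{otherwise.}
\end{cases}
\end{equation}
Let $h$ be the correction of $\psi$ from Lemma~\ref{lem:correct}. None of these
functions depends on the outcome.

\medskip\noindent\textit{Unbiased selection of the candidate $A$}
\begin{enumerate}
\item From the first $n-m$ observations, compute a least squares estimate
$\widehat\beta$ among the $s$-sparse vectors.
\item Form $\tilde y=\bar y-\bar X_{A^c}\widehat\beta_{A^c}$.
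\item Draw the blurred outcome $w$ of degree $K$ from $\tilde y$, as in
\eqref{eq:blur}.
\item Select $A$ with probability
\begin{equation}\label{eq:phi}
\phi(w)=\alpha_A+(1-\alpha_A)\frac{\psi(w)-h(w)}{1+2\eta}.
\end{equation}
\end{enumerate}

\begin{theorem}[Exactly unbiased selection]\label{th:upper}
Assume (G). With probability at least $1-2e^{-\Delta}$, the design has the
following property. For all candidates $A$ and all $\alpha_A\in[p^{-2},1/2]$, the
function \eqref{eq:phi} takes values in $[0,1]$, and for every $s$-sparse $\beta$
and every $\sigma>0$:
\begin{enumerate}
\item[(a)] If $\beta_A=0$, then $\pi_A(\beta,\sigma)=\alpha_A$. This remains true
for every spherically symmetric error density.
\item[(b)] If $n\norm{\beta_A}_\infty^2\ge C\sigma^2(\log p+D)$ or
$n\norm{\beta_A}^2\ge C\sigma^2\Delta$, then $\pi_A(\beta,\sigma)\ge1-p^{-2}$.
\end{enumerate}
\end{theorem}

Part (a) is a finite-sample identity. It needs neither an upper nor a lower bound
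on the non-zero coefficients, and it holds for all group sizes. By part (b), a
group is found if it contains one strong variable or if its weaker variables are
strong jointly.

The theorem also gives a test of $\beta_A=0$ whose rejection probability is
exactly $\alpha_A$ on the whole null hypothesis. Draw a number uniformly from
$[0,\alpha_A]$ if $A$ is selected, and from $(\alpha_A,1]$ otherwise. The result
is a $p$-value that is exactly uniform under the null hypothesis, conditionally on
a design with $p>n$.

\subsection{The price of unbiasedness}

We now compare unbiased and unrestricted rules on the same task. Let $\sigma=1$,
and let $\Theta(\tau)$ be the set of $s$-sparse vectors whose non-zero entries
satisfy $n\beta_j^2\ge\tau$. A rule \emph{succeeds} on $\Theta(\tau)$ if, for every
$\beta\in\Theta(\tau)$, it selects exactly the informative candidates with
probability at least $3/4$. Let $\tau_{\rm all}(X)$ be the infimum of the $\tau>0$
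for which some rule succeeds. Define $\tau_{\rm unb}(X)$ in the same way, using
only rules that are unbiased at every $\beta\in\Theta(\tau)$.

\begin{corollary}[Minimax signal strength]\label{cor:price}
Under (G), with probability at least $1-2e^{-\Delta}$ over the design,
\[
\tau_{\rm all}(X)\asymp\log p,\qquad
\tau_{\rm unb}(X)\asymp\log p+\frac{s\log(ep/s)}{\log\{n/(s\log(ep/s))\}}.
\]
\end{corollary}

The first rate is well known (see Wainwright 2009), and we prove it only for
completeness. If $p\le n^a$ and $s\le n^{1-\gamma}$ for fixed $a,\gamma>0$, the
second rate is of order $s+\log p$. If $s$ is a small multiple of $n$ and $p$ is
proportional to $n$, it is of order $n$. Unbiased selection then needs coefficients
of the order of $\sigma$, while unrestricted selection only needs
$\sigma\sqrt{\log n/n}$.

\subsection{Extension to joint within-group and between-group balance}

Theorem~\ref{th:upper} controls each selection probability separately. A slightly
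stronger signal allows us to control the joint distribution of all false
selections.

\begin{theorem}[Exactly independent false selections]\label{th:joint}
Assume (G) and $n\ge C_*s\log p$. With probability at least $1-2e^{-\Delta}$ over
the design, there is for every $\alpha\in[p^{-2},1/2]$ a rule for selecting
variables that does not use $\sigma$ and has the following properties for every
$s$-sparse $\beta$ and every $\sigma>0$.
\begin{enumerate}
\item[(a)] The selection indicators of the noise variables are independent
Bernoulli variables with mean $\alpha$.
\item[(b)] If $\norm\beta\le\sigma p$, then with probability at least $1-p^{-2}$
the rule selects all variables with $n\beta_j^2\ge C\sigma^2s\log p$.
\end{enumerate}
\end{theorem}

A consistent rule can therefore have exchangeable false selections conditionally
on the design, and their number is exactly binomial. Since $s\log p\le D\log n$,
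Theorem~\ref{th:lower} shows that the signal strength in (b) is optimal up to a
factor of order $\log n$.

This rule also removes the conflict between the two levels described by Obster and
Heumann (2022), where selecting a member counts as selecting its group. Take
$\alpha=p^{-2}$, and select a group whenever one of its members is selected. For a
noise group $A$ this has probability $1-(1-\alpha)^{|A|}\le1/p$. If no member is
selected, use an independent coin to raise this probability to exactly $1/p$. The
selection is then hierarchical and unbiased on both levels, for any group sizes.

\section{Conclusion, limitations and future work}

Equal selection chances for all noise variables and all noise groups can be
achieved in the presence of signal, even if $p>n$. The price is an additional
squared signal strength of order $D$, and no tuning of boosting or of any other
method avoids it.

The price is paid for exact equality. Approximate balance can be much cheaper. On
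$\Theta(C\log p)$, for instance, one can take a consistent rule and hide its rare
errors among candidates added at random. The full trade-off between tolerated bias
and signal strength is not determined here.

Our rules establish what is statistically possible and are not proposed as
practical algorithms. They are randomized, they use $s$ and $\Sigma$, and they work
with spaces whose dimension is exponential in $\Delta$. We have not optimized the
constants. It remains open whether exact unbiasedness can be combined with
polynomial running time, and whether Theorem~\ref{th:joint} holds at the rate of
Corollary~\ref{cor:price}.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several
variables. \emph{J. Algebraic Geom.} 4, 201--222.

Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus
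$k$-wise independence. \emph{Inform. Process. Lett.} 88, 107--110.

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via
knockoffs. \emph{Ann. Statist.} 43, 2055--2085.

Ben-Haim, Z. and Eldar, Y. C. (2009). The Cram\'er--Rao bound for sparse
estimation. arXiv:0905.4378.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X'
knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat.
Soc. B} 80, 551--577.

Guo, W. and Toulis, P. (2023). Invariance-based inference in high-dimensional
regression with finite-sample guarantees. arXiv:2312.15079.

Hofner, B., Boccuto, L. and G\"oker, M. (2015). Controlling false discoveries in
high-dimensional situations: boosting with stability selection. \emph{BMC
Bioinformatics} 16, 144.

Hofner, B., Hothorn, T., Kneib, T. and Schmid, M. (2011). A framework for unbiased
model selection based on boosting. \emph{J. Comput. Graph. Statist.} 20, 956--971.

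Hothorn, T., Hornik, K. and Zeileis, A. (2006). Unbiased recursive partitioning: a
conditional inference framework. \emph{J. Comput. Graph. Statist.} 15, 651--674.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing
for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design
linear models with exchangeable errors. \emph{Biometrika} 108, 397--412.

Lindenstrauss, J. and Tzafriri, L. (1977). \emph{Classical Banach Spaces I}.
Springer.

Linnik, Yu.\ V. (1968). \emph{Statistical Problems with Nuisance Parameters}.
American Mathematical Society.

Loh, W.-Y. and Shih, Y.-S. (1997). Split selection methods for classification
trees. \emph{Statist. Sinica} 7, 815--840.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic
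approach. arXiv:2506.08259.

Meinshausen, N. and B\"uhlmann, P. (2010). Stability selection. \emph{J. R. Stat.
Soc. B} 72, 417--473.

Obster, F. and Heumann, C. (2022). Sparse-group boosting: unbiased group and
variable selection. arXiv:2206.06344.

Obster, F. and Heumann, C. (2024). Sparse-group boosting with balanced selection
frequencies: a simulation-based approach and R implementation. arXiv:2405.21037.

Strobl, C., Boulesteix, A.-L., Kneib, T., Augustin, T. and Zeileis, A. (2008).
Conditional variable importance for random forests. \emph{BMC Bioinformatics} 9,
307.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the
high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55,
5728--5741.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests.
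\emph{Ann. Math. Statist.} 29, 1028--1045.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional
parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76,
217--242.

\endgroup

\appendix
\section{Proofs}

\subsection{The lower bound}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
We have $F(\mu)=\E[\psi(\epsilon)\exp(\ip\mu\epsilon-\norm\mu^2/2)]$, which extends
to an entire function. Let $H_k$ be the Hermite polynomials that are orthogonal
under $\mathcal N(0,1)$ with squared norms $k!$. Their generating function shows
that the part of degree $k$ is
\[
F_k(\mu)=\frac{\norm\mu^k}{k!}\,
\E\big[\psi(\epsilon)H_k(\ip\mu\epsilon/\norm\mu)\big].
\]
Orthogonality, the Cauchy--Schwarz inequality and $k!\ge(k/e)^k$ give
\[
\Big|\sum_{k>d}F_k(\mu)\Big|^2\le\sum_{k>d}\frac{\norm\mu^{2k}}{k!}
\le\sum_{k>d}(e/11)^k<4^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
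A homogeneous polynomial of degree $k$ has the form $\mu\mapsto\Lambda(\mu^k)$ for
a unique linear functional $\Lambda$ on the symmetric power $\Sym^k(\R^n)$. Call a
product of $k$ of the given vectors \emph{admissible} if it has at most $s$
distinct factors. Expanding the $k$-th power of a linear combination shows that the
polynomial vanishes on $\mathcal C$ if and only if $\Lambda$ vanishes on all
admissible products. It therefore suffices to show that these products span
$\Sym^k(\R^n)$. For $k\le s$ every product is admissible, which proves (a).

For (b), the vectors span $\R^n$ almost surely, so (a) covers $k\le s$. Put
\[
\ell=\log(ep/s),\qquad R=n/\Delta\ge5,\qquad\delta=\lfloor\ell/(8\log R)\rfloor.
\]
If $\delta=0$, then $D<8s$ and $d_0=s$. So let $\delta\ge1$. The spanning property
says that some minor, a polynomial in the entries of the vectors, is non-zero. If
it holds for one configuration, it holds for almost all. We may thus specialize, as
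is usual in interpolation problems (compare Alexander and Hirschowitz 1995).

Let $a=\lceil s/2\rceil$ and write $\R^n=E_1\oplus\dots\oplus E_a$ with
$\dim E_i\le\lceil n/a\rceil\le2R\ell+1$. Then
\[
\dim\Sym^\delta(E_i)=\binom{\dim E_i-1+\delta}{\delta}
\le\Big(\frac{3eR\ell}\delta\Big)^\delta
\le(24eR\log R)^{\ell/(8\log R)}\le e^{\ell/2}.
\]
Here we used that $x\mapsto(3eR\ell/x)^x$ increases on $(0,3R\ell)$, and that
$24e\log R\le R^3$ for $R\ge5$. In each $E_i$, choose at most $e^{\ell/2}$ vectors
whose $\delta$-th powers span $\Sym^\delta(E_i)$. Since $\ell\ge8\log5$, this takes
at most $se^{\ell/2}=ep\,e^{-\ell/2}\le p/2\le q$ vectors. Choose the remaining
ones arbitrarily.

For $j\le\delta$, the $j$-th powers of the vectors chosen in $E_i$ span
$\Sym^j(E_i)$. Otherwise a non-zero form of degree $j$ on $E_i$ would vanish at all
of them, and so would its product with a non-zero form of degree $\delta-j$. Hence,
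for every $k_i\ge0$, the space $\Sym^{k_i}(E_i)$ is spanned by products with at
most $\lceil k_i/\delta\rceil$ distinct factors. The space $\Sym^k(\R^n)$ is
spanned by products of elements of these spaces with $\sum_ik_i=k$. If
$k\le(s-a+1)\delta$, then
\[
\sum_{i=1}^a\lceil k_i/\delta\rceil<k/\delta+a\le s+1,
\]
so admissible products suffice. Finally, $\delta\ge\ell/(16\log R)$, so the integer
$(s-a+1)\delta$ is at least $s\delta/2\ge D/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Rescale so that $\sigma=1$. Let $\psi(y)$ be the conditional probability of
selecting $A$ given $y$, minus that of selecting $A'$. With $F$ as in
Lemma~\ref{lem:taylor}, we have $\pi_A-\pi_{A'}=F(X\beta)$. By assumption, $F$
vanishes on the set $\mathcal C$ formed from the columns outside $A\cup A'$. This
set is closed under scalar multiplication, so every $F_k$ vanishes on it.
Lemma~\ref{lem:degree}(b) gives $F_k=0$ for $k\le d_0$, and Lemma~\ref{lem:taylor}
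gives the bound. For the last assertion, use Lemma~\ref{lem:degree}(a) instead.
\end{proof}

\subsection{The lemmas for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:blur}]
Given $\theta$, the component of $w$ along $\theta$ is $\xi$, and its orthogonal
component is an independent standard Gaussian vector. So $w$ has density
proportional to $Q(w)e^{-\norm w^2/2}$, where $Q(w)=\E\ip\theta w^K$ is a
homogeneous polynomial of degree $K$. The law of $\theta$, and hence $Q$, is
invariant under all orthogonal maps that fix $V$ pointwise. Therefore $Q$ is a
polynomial in the coordinates of the projection of $w$ onto $V$ and in the squared
norm of its projection onto $V^\perp$. By homogeneity, the exponent of this squared
norm is determined by the accompanying monomial in the coordinates. There are at
most $\binom{K+k}k$ such monomials.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
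By the Auerbach property, the functional $u\mapsto\int\psi u$ on $\mathcal U$ has
norm at most $\sum_i|\int\psi u_i|$. The Hahn--Banach theorem extends it to $L^1$
with the same norm. The extension is represented by some $h\in L^\infty$, and we
take a version that satisfies the bound everywhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Norms in this proof refer to the law of $U$. Gaussian hypercontractivity states
that $\norm Q_4\le3^{d/2}\norm Q_2$ for polynomials $Q$ of degree at most $d$
(Janson 1997, Chapter~5). Together with
$\norm Q_2\le\norm Q_1^{1/3}\norm Q_4^{2/3}$, this gives
$\norm Q_2\le3^d\norm Q_1$. Hence
\[
|\E[Q(U)\one\{\norm U_\infty\ge t\}]|
\le3^d\big(2pe^{-t^2/(2\kappa)}\big)^{1/2}\norm Q_1=\eta\norm Q_1.
\]
As in the previous proof, we can subtract a function bounded by $\eta$ from the
indicator so that the difference $f$ is orthogonal to all these polynomials. Let
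$f=\sum_{k>d}f_k$ be its Hermite decomposition. Mehler's formula gives
$\E f(U)f(U')=\sum_{k>d}\rho^k\norm{f_k}_2^2$, and $\norm f_2^2\le4$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

We first record two standard facts. Let $X$ have $N\ge n/3$ rows as in (G), and
let $Z=X\Sigma^{-1}$. With probability at least $1-e^{-\Delta}/3$, all $2s$-sparse
$u,v$ satisfy
\begin{equation}\label{eq:design}
\begin{gathered}
c\sqrt N\norm u\le\norm{Xu}\le C\sqrt N\norm u,\qquad
\norm{Zv}\le C\sqrt N\norm v,\\
|\ip{Zv}{Xu}-N\ip vu|\le C\sqrt{N\Delta}\,\norm u\norm v.
\end{gathered}
\end{equation}
Indeed, for fixed unit vectors, each of $\ip{Xv}{Xu}$, $\ip{Zv}{Zu}$ and
$\ip{Zv}{Xu}$ is a sum of $N$ independent sub-exponential variables. Apply
Bernstein's inequality and a union bound over $1/4$-nets for all pairs of supports,
which contain at most $e^{C\Delta}$ pairs in total (Vershynin 2018, Chapters~2
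and~4). With probability at least $1-e^{-\Delta}$, \eqref{eq:design} thus holds for
the whole design and for both of its halves.

Second, suppose that \eqref{eq:design} holds and that $\beta$ is $s$-sparse. Let
$\widehat\beta$ be an $s$-sparse least squares fit to $X\beta+\epsilon'$, for any
vector $\epsilon'$. Comparing its residual sum of squares with that of $\beta$
gives
\begin{equation}\label{eq:ls}
c\sqrt N\norm{\widehat\beta-\beta}\le\norm{X(\widehat\beta-\beta)}
\le2\max_{|T|\le2s}\norm{P_T\epsilon'}.
\end{equation}
If $\epsilon'$ is standard Gaussian, the maximum is at most $C\sqrt\Delta$ with
probability at least $1-p^{-3}$.

\medskip\noindent\textit{Step 1: The correction is small.}
Fix $A$. Since $2m\le p$ and $2s\le p$,
\[
M\le\binom p{2s}\binom{2m+2s}{2s}\le e^{4\Delta}.
\]
Condition on $\bar X_{A^c}$. This fixes the $u_i$ and $W$. (The basis can be chosen
measurably, because an Auerbach basis is obtained by maximizing a determinant over
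a compact set.) Within each row, the covariance between entry $j$ of $\bar Z$ and
entry $l$ of $\bar X$ is $\one\{j=l\}$. So $\bar Z_A$ is independent of
$\bar X_{A^c}$. For fixed $w,w'$, the vectors $U(w)$ and $U(w')$ are therefore
$\mathcal N(0,\Gamma)$ with cross-covariance $\ip{r(w)}{r(w')}\Gamma$.

Put $\psi_0=f(U)\one\{W\le\zeta^2\}$. Lemma~\ref{lem:threshold} and the definition
of $W$ give
\[
\E\Big(\int\psi_0u_i\Big)^2
\le4\int_{\{W\le\zeta^2\}}|u_i(w)|\int|\ip{r(w)}{r(w')}|^d|u_i(w')|\,dw'\,dw
\le4\zeta^2.
\]
Moreover, $|\psi-\psi_0|\le2\cdot\one\{\norm U_{(s)}\ge L\}$, and for each fixed
$w$,
\[
P(\norm{U(w)}_{(s)}\ge L)\le\binom ps P(\kappa\chi_s^2\ge L^2)
\le e^\Delta2^{s/2}e^{-L^2/(4\kappa)}\le\zeta.
\]
Hence $\E|\int\psi u_i|\le4\zeta$ and
$\E\sum_i|\int\psi u_i|\le4e^{-5\Delta}$. Now use Markov's inequality and a union
bound over the at most $2p$ candidates. We obtain $\sup|h|\le\eta$ for all of them,
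except with probability $64p^3e^{-5\Delta}\le e^{-\Delta}$.

From now on, fix a design for which this bound and \eqref{eq:design} hold. Then
$-2\eta\le\psi-h\le1+2\eta$. Since $2\eta\le\alpha_A$, we get $0\le\phi\le1$.

\medskip\noindent\textit{Step 2: Exactness.}
Condition on the first $n-m$ observations. Then
\[
\tilde y=\bar Xb+\sigma\bar\epsilon,\qquad b_A=\beta_A,\qquad
b_{A^c}=(\beta-\widehat\beta)_{A^c}.
\]
The vector $b$ is $2s$-sparse, and $\bar\epsilon$ has a spherically symmetric
conditional density. If $\beta_A=0$, Lemma~\ref{lem:blur} shows that the
conditional density of $w$ belongs to $\mathcal U$. Thus $\psi(w)-h(w)$ has mean
zero, which proves (a).

\medskip\noindent\textit{Step 3: Size of the statistic under the alternative.}
The rule is scale invariant, so let $\sigma=1$. By \eqref{eq:ls}, we have
$\sqrt m\norm{b_{A^c}}\le C_0\sqrt\Delta$ except with probability $p^{-3}$.
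Condition on a first half for which this holds. Write
\[
w=g+\lambda(\bar Xb+\bar\epsilon),\qquad
\lambda=\frac{\xi-\ip g\theta}{\norm{\tilde y}}.
\]
Let $v$ be a fixed $s$-sparse unit vector supported in $A$. Let $\mathcal E$ be the
event that
\begin{gather*}
\sqrt m\le|\xi-\ip g\theta|\le2\sqrt m,\qquad\sqrt m\le\norm w\le2\sqrt m,\\
\tfrac12\sqrt m\le\norm{\tilde y}\le\norm{\bar Xb}+2\sqrt m,\qquad
|\ip{\bar Zv}g|+|\ip{\bar Zv}{\bar\epsilon}|\le C\sqrt{m\log p}.
\end{gather*}
We have $\xi^2\sim\chi^2_{2m+1}$, $\ip g\theta\sim\mathcal N(0,1)$ and
$\norm w^2\sim\chi^2_{3m}$, and $\norm{\tilde y}^2$ is stochastically at least
$\chi_m^2$. So $P(\mathcal E^c)\le Ce^{-cm}+p^{-3}\le2p^{-3}$. On $\mathcal E$,
\eqref{eq:design} gives $c/(1+\norm b)\le|\lambda|\le4$ and
\begin{equation}\label{eq:signal}
|\ip{v_A}{U(w)}|=\frac{|\ip{\bar Zv}w|}{\norm w}
\ge\frac{|\lambda|}2\Big(\sqrt m\,|\ip vb|-C\sqrt\Delta\,\norm b\Big)
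-C\sqrt{\log p}.
\end{equation}

\medskip\noindent\textit{Step 4: Power.}
We choose large constants $C_1\ge C_0$, $C_2$ and $C_*$, in this order. Note that
$\max(D,\log p)\le t^2\le C(D+\log p)$. If the constant in (b) is large enough, one
of the following two cases applies.

\emph{Case 1:} $\sqrt m\norm{b_A}\ge C_1\sqrt\Delta$. Then
$\norm b\le2\norm{b_A}$. Take $v_A=b_A/\norm{b_A}$. On $\mathcal E$,
\eqref{eq:signal} gives
\[
\norm{U(w)}_{(s)}\ge c\sqrt m\min(\norm{b_A},1)-C\sqrt{\log p}\ge L,
\]
so $\psi(w)=1$.

\emph{Case 2:} $\sqrt m\norm{b_A}<C_1\sqrt\Delta$ and $\sqrt m|b_j|\ge C_2t$ for
some $j\in A$. Then $\norm b\le2C_1\sqrt{\Delta/m}\le1$. Let $v$ be the $j$-th unit
vector. Since $\Delta^2/n\le D\le t^2$, on $\mathcal E$ we get
\[
|U_j(w)|\ge c\big(C_2t-CC_1\Delta/\sqrt m\big)-C\sqrt{\log p}\ge t.
\]
It remains to bound $W(w)$. For a fixed unit vector $r'$, on $\mathcal E$,
\[
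|\ip{r(w)}{r'}|\le
\frac{4\norm{\bar Xb}+|\ip g{r'}|+4|\ip{\bar\epsilon}{r'}|}{\sqrt m}.
\]
Since $\norm{\bar Xb}\le C\sqrt\Delta$ and $d\le101\Delta$, the $L^d$ norm of the
right-hand side is at most $C\sqrt{\Delta/n}\le(\Delta/n)^{1/4}$. Integrate against
the $|u_i|$ and use $d\log(n/\Delta)\ge100\Delta$. This yields
\[
\E[\one_{\mathcal E}W(w)]\le M(\Delta/n)^{d/4}\le e^{-21\Delta}.
\]
By Markov's inequality,
$P(\mathcal E,\,W(w)>\zeta^2)\le e^{-3\Delta}\le p^{-3}$.

In both cases, $\psi(w)\ge1-\eta$ with total probability at least $1-4p^{-3}$. On
that event,
\[
\phi(w)\ge\frac{\psi(w)-h(w)}{1+2\eta}\ge\frac{1-2\eta}{1+2\eta}\ge1-4\eta.
\]
Therefore $\pi_A\ge1-4\eta-4p^{-3}\ge1-p^{-2}$. \qed

\subsection{Proof of Corollary~\ref{cor:price}}

Fix a design for which \eqref{eq:design} and Theorems~\ref{th:lower}
and~\ref{th:upper} hold.

\medskip\noindent\textit{Unrestricted rules.}
Consider the $p$ vectors with a single non-zero entry equal to $\sqrt{\tau/n}$. The
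corresponding laws have pairwise Kullback--Leibler divergences at most $C\tau$.
Fano's inequality gives $\tau_{\rm unb}\ge\tau_{\rm all}\ge c\log p$.

Conversely, let $\beta\in\Theta(\tau)$ have support $S$. For $T\ne S$ with
$|T|\le s$, put $k_1=|S\setminus T|$ and $k_2=|T\setminus S|$. At most $p^k$ sets
have $k_1+k_2=k$. So, with probability at least $3/4$, both
$\norm{(P_{S\cup T}-P_T)\epsilon}^2$ and $\norm{(P_{S\cup T}-P_S)\epsilon}^2$ are
at most $C'(k_1+k_2)\log p$ for all $T$, where $C'$ is an absolute constant. By
\eqref{eq:design}, $\norm{P_T^\perp X\beta}^2\ge ck_1\tau$. Hence
\[
\norm{P_T^\perp y}^2-\norm{P_S^\perp y}^2\ge ck_1\tau/2-2C'(k_1+k_2)\log p.
\]
If $c\tau>10C'\log p$, then $S$ is the unique minimizer of
$\norm{P_T^\perp y}^2+3C'|T|\log p$ over $|T|\le s$. Selecting the candidates that
meet the minimizer shows that $\tau_{\rm all}\le C\log p$.

\medskip\noindent\textit{Unbiased rules.}
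Use Theorem~\ref{th:upper} with all $\alpha_A=p^{-2}$. The rule is unbiased. For
$\tau\ge C(\log p+D)$, its error probability on $\Theta(\tau)$ is at most
$2p\cdot p^{-2}\le1/4$.

Conversely, let a rule be unbiased and successful on $\Theta(\tau)$. For every set
$S$ of $s$ indices outside $\{1,2\}$, the difference $\pi_{\{1\}}-\pi_{\{2\}}$
vanishes on a non-empty open subset of $\R^S$. Being real analytic, it vanishes on
all of $\R^S$. So Theorem~\ref{th:lower} applies with $A=\{1\}$ and $A'=\{2\}$. At
$\beta=(\sqrt{\tau/n},0,\dots,0)$, success implies
$\pi_{\{1\}}-\pi_{\{2\}}\ge1/2\ge2^{-d_0}$. Therefore
$C\tau\ge\norm{X\beta}^2>d_0/11\ge D/352$. \qed

\subsection{Proof of Theorem~\ref{th:joint}}

Let $w$ be the blurred outcome of degree $K=2np^2$, formed from all $n$
observations. Let $z_j$ be the columns of $Z=X\Sigma^{-1}$. Keep $\eta=1/(8p^2)$,
and now put $L^2=34\kappa s\log p$. Let $S_0(w)$ consist of those $j$ in the
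support of an $s$-sparse least squares fit to $w$ for which
\begin{equation}\label{eq:cert}
|\ip{z_j}{P_T^\perp w}|>L\norm{P_T^\perp w}
\quad\text{for some $T$ with $j\notin T$ and $|T|\le s$.}
\end{equation}
In particular, $|S_0(w)|\le s$.

\medskip\noindent\textit{Corrections.}
There are at most $e^\Delta\le p^{2s}$ index sets of size at most $s$. The vector
$z_j$ is independent of the columns $X_{-j}$ other than $x_j$. So, for fixed $w$,
\[
P(j\in S_0(w)\mid X_{-j})\le2p^{2s}e^{-L^2/(2\kappa)}=2p^{-15s}.
\]
Let $\mathcal U_j$ be the sum of the spaces $\mathcal U_V$ over the spans $V$ of
$s$ columns other than $x_j$. Its dimension is at most $p^s(K+1)^s\le p^{5s}$.
Choose an Auerbach basis for it as a function of $X_{-j}$. For $1\le|J|\le s$, let
$h_J$ be the correction of $\one\{J\subseteq S_0(w)\}$ from
Lemma~\ref{lem:correct} with respect to $\mathcal U_{\min J}$. The bound on
$\sup|h_J|$ in that lemma has expectation at most $2p^{-10s}$ over the design. By
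Markov's inequality,
\begin{equation}\label{eq:sum}
p^{2s}\sum_{1\le|J|\le s}\sup|h_J|\le\eta,
\end{equation}
except with probability $2p^{-6s}/\eta\le p^{-2s}\le e^{-\Delta}$. Fix a design
that satisfies \eqref{eq:sum} and \eqref{eq:design}.

\medskip\noindent\textit{The rule and part (a).}
We correct the Fourier coefficients of a distribution on $\{0,1\}^p$, in the spirit
of Alon et al.\ (2003). Let $\nu$ be the law of $p$ independent Bernoulli variables
with mean $\alpha$. Let $\nu_S$ be the same law with the coordinates in $S$ set to
one, and put $\chi_J(\omega)=\prod_{j\in J}(\omega_j-\alpha)$. Given $w$, draw the
vector $\omega$ of selection indicators from
\[
Q_w=(1-\eta)\nu_{S_0(w)}+
\Big(\eta-(1-\eta)\sum_{1\le|J|\le s}\alpha^{-|J|}h_J(w)\chi_J\Big)\nu.
\]
The bracket is non-negative by \eqref{eq:sum} and has $\nu$-mean $\eta$. So $Q_w$
is a probability measure. The $\chi_J$ are orthogonal under $\nu$, with squared
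norms $\{\alpha(1-\alpha)\}^{|J|}$. Setting $h_J=0$ for $|J|>s$, we obtain for
every non-empty $J$
\[
\int\chi_J\,dQ_w=(1-\eta)(1-\alpha)^{|J|}
\big(\one\{J\subseteq S_0(w)\}-h_J(w)\big).
\]
For $|J|>s$ this is identically zero. For $|J|\le s$ and $\beta_J=0$ it has mean
zero, because the density of $w$ lies in $\mathcal U_{\min J}$. Thus
$\E\chi_J(\omega)=0$ for every non-empty set $J$ of noise variables. These moments
determine the joint law of their indicators, which proves (a).

\medskip\noindent\textit{Part (b).}
Let $\sigma=1$ and $\norm\beta\le p$. As before, $w=g+\lambda y$. Except with
probability $Ce^{-cn}$, we have $|\xi-\ip g\theta|\ge p\sqrt n$ and
$\norm y\le Cp\sqrt n$, so $|\lambda|\ge c$. Write $w/\lambda=X\beta+\epsilon'$
with $\epsilon'=\epsilon+g/\lambda$. Gaussian tail bounds for $\epsilon$ and $g$
show that, with probability at least $1-Cp^{-3}$,
\[
\norm{\epsilon'}\le C\sqrt n,\qquad
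\max_{|T|\le2s}\norm{P_T\epsilon'}\le C\sqrt\Delta,\qquad
\max_j|\ip{z_j}{\epsilon'}|\le C\sqrt{n\log p}.
\]
Suppose that these bounds hold and that $n\beta_j^2\ge C_3s\log p$ for a large
$C_3$. By \eqref{eq:ls}, $j$ lies in the support of every $s$-sparse least squares
fit to $w$. For $T=\supp\beta\setminus\{j\}$ we have
\[
P_T^\perp w/\lambda=Xu+\epsilon',\qquad Xu=\beta_jP_T^\perp x_j-P_T\epsilon',
\]
where $u$ is supported in $\supp\beta$ and $u_j=\beta_j$. By \eqref{eq:design},
$\norm u\le C|\beta_j|$, and hence
\[
\frac{|\ip{z_j}{P_T^\perp w}|}{\norm{P_T^\perp w}}
\ge\frac{n|\beta_j|-C\sqrt{n\Delta}\,|\beta_j|-C\sqrt{n\log p}}
{C\sqrt n\,(1+|\beta_j|)}
\ge c\sqrt n\min(|\beta_j|,1)>L
\]
if $C_3$ and $C_*$ are large enough. So \eqref{eq:cert} holds, and all such $j$
belong to $S_0(w)$. Under $Q_w$, the whole of $S_0(w)$ is selected with probability
at least $1-\eta$. Since $\eta+Cp^{-3}\le p^{-2}$, part (b) follows. \qed

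\end{document}
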